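# An Approximate Complete Class Theorem for Distributed Inference with Nonrandomly Distributed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When an i.i.d. sample of size $N$ is stored on Workers in an arbitrary way, two operations remain valid: drawing a random pilot sample, and summing a function over all observations. We show that these operations can approximately replace any protocol that is valid under every allocation. The model must have finite metric entropy $D$ and likelihood ratios controlled by the Hellinger distance, with constant $\Lambda$. Examples include sparse logistic and Poisson regression with bounded coefficients and a known, bounded, well-conditioned design distribution. For every interactive $B$-bit protocol on at least $2J$ Workers, we construct a procedure on the same sample that uses $O(J^2 8^JBD/\delta^4)$ adaptive sums. Its pilot size is $N^{1/(J+1)}$ times a polynomial in $2^J,B,D,\Lambda,\log N$ and $1/\delta$. For every parameter and every loss in $[0,1]$, its risk exceeds the protocol's worst-allocation risk by at most $\delta$. The proof also gives an information inequality for nonrandom allocations. This determines the communication exponent for detecting one active covariate in logistic regression with a Rademacher design, when the number of Workers grows slowly.

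## 1. Introduction

Large datasets are rarely shuffled before they are stored. Records reach the Workers of a distributed system according to date, location or outcome. The pooled data may be an i.i.d. sample even though no Worker holds a representative part of it. Averages of local estimators and surrogate likelihoods (Jordan et al., 2019) then lose their guarantees.

Two operations are unaffected by the allocation. The Master can collect a random pilot sample, and it can obtain a sum over all observations. Wang et al. (2020) combined them for generalized linear models (GLMs) of fixed dimension. A pilot of size $n\gg\sqrt N$, followed by sums of first and second derivatives, gives an efficient estimator and a valid likelihood ratio test. Chakravorty et al. (2021) study sums as a general basis for distributed estimation, and recent federated methods transmit third derivatives (Montagnani et al., 2026; Zhang, 2026).

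Workers can do much more than sample and add. They can fit local models, screen variables, and respond to one another. With randomly distributed data this freedom is valuable, since one Worker may solve a hard search problem alone and report the answer. Does the freedom help when the allocation is arbitrary?

We show that, under two conditions on the model, it helps very little. There are three results.

1. Theorem 1 is an information inequality for any finite family of nearby distributions. Under a suitable allocation, one bit is worth at most about one sum plus one pilot observation. The loss factor is $N^{o(1)}$ when the number of Workers tends to infinity.
2. Theorem 2 is the main result. A pilot and adaptive sums approximately reproduce the output distribution that a given protocol has under some allocation. They use the same $N$ observations, so efficiency, size and power are retained.
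3. Theorem 3 gives the communication cost, up to $N^{o(1)}$ factors, of a sparse testing problem in logistic regression.

Standard lower bounds for distributed inference give the Workers independent samples (Zhang et al., 2013; Braverman et al., 2016; Barnes et al., 2020). The closest to Theorem 1 is that of Dagan and Shamir (2018). They use the same closeness condition, with signals too weak for one Worker to identify. Here the signal can be far stronger, and the allocation has to hide it. Kane et al. (2019) study classification with arbitrarily divided data, where the pooled data are arbitrary too.

The closest predecessor of Theorem 2 is Steinhardt et al. (2016). They simulate protocols by statistical queries (Kearns, 1998) when each party holds one observation, at a cost exponential in the message length. Reductions to linear sketches (Li et al., 2014; Hosseini et al., 2019) have a similar aim. They pad the input with updates that later cancel, whereas an allocation can only move existing observations.

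Several ideas in the proofs are borrowed. The Hellinger path argument and inequality (A.2) are due to Bar-Yossef et al. (2004). The use of the Fisher information of a transcript follows Barnes et al. (2020). Conditioning until little more can be learned is the idea behind the pinning lemmas of Montanari (2008) and Raghavendra and Tan (2012). The trimming argument in Appendix C adapts one from robust estimation (Zhu et al., 2022). The new ingredients are a multiscale allocation that carries sampling noise up to the scale of the signal, and its combination with adaptive sums on the same sample.

Section 2 states the general results, Section 3 treats logistic regression, and Section 4 discusses limitations. The appendices contain the proofs.

## 2. Inference with Nonrandomly Distributed Data

### 2.1. Allocations, Protocols and Pilot–Sum Procedures

Let $X_1,\dots,X_N$ be i.i.d. from $P_\theta$, where $\theta\in\Theta$ and $N\ge3$. An *allocation* is a possibly randomized rule that inspects the sample and assigns each observation to one of $K$ Workers. Each Worker sees the unordered collection assigned to it. A guarantee for nonrandomly distributed data must hold for every pair consisting of a parameter and an allocation.

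A *$B$-bit protocol* lets the Workers write at most $B\ge1$ bits in total on a common board. It may use any number of rounds, private coins and public coins. The coins are independent of the sample and the allocation. The Master's output is a function of the public coins and the transcript $\Pi$. Given the public coins, $\Pi$ takes at most $2^B$ values, and

$$
\Pr(\Pi=\tau\mid S_1,\dots,S_K)=\prod_{k=1}^K a_{k,\tau}(S_k), \tag{2.1}
$$

where $S_k$ is the data of Worker $k$.

An *$(n,q)$ pilot–sum procedure* first gives the Master a simple random sample of $n$ observations. The Master then chooses at most $q$ functions $u$, one at a time, and receives $\sum_{i=1}^Nu(X_i)$ for each. The choices may depend on everything seen so far and on random coins. We require values in $[-1,1]\cap N^{-2}\mathbb Z$, so each sum costs $O(\log N)$ bits per Worker. The output distribution depends on neither the allocation nor $K$.

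Write $\mathrm{TV}$ for total variation distance and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Then $\mathrm{TV}\le H$, and $H^2$ is at most the Kullback–Leibler divergence. The letter $C$ denotes absolute constants that may change between occurrences.

### 2.2. An Information Inequality

Let $\pi$ be a prior on a finite set $\Theta$, and put $\bar P=E_\pi P_\theta$. Define

$$
h_\theta=\frac{dP_\theta}{d\bar P}-1,\qquad
\lambda=\sup_{\int f^2d\bar P\le1}E_\pi\Big(\int fh_\theta\,d\bar P\Big)^2 .
$$

**Theorem 1.** *Assume $|h_\theta|\le\epsilon$ for all $\theta$, where $N^{-1/2}\le\epsilon\le1$. Let $J\ge1$ and $K\ge2J$. There are allocations, one for each $P_\theta$ and one for $\bar P$, such that the corresponding output laws $\mathcal L_\theta$ and $\bar{\mathcal L}$ of every $B$-bit protocol satisfy*

$$
\big\{E_\pi\mathrm{TV}(\mathcal L_\theta,\bar{\mathcal L})\big\}^2
\le C^JB\big\{N\lambda+\epsilon^2(N\epsilon^2)^{1/J}\log^2N\big\}. \tag{2.2}
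$$

The proof is in Appendix B. The quantity $N\lambda$ is the largest mean squared signal-to-noise ratio of a single sum, and $\epsilon^2$ bounds the information in one observation. The remaining factors are $N^{o(1)}$ if $J\to\infty$ and $J=o(\log N)$.

### 2.3. The Complete Class Theorem

Now let $\Theta$ be arbitrary. We need two conditions, with $D,\Lambda\ge1$.

- **(C1)** There is a finite set $\mathcal P_0$ of distributions with $\log|\mathcal P_0|\le D$, such that every $P_\theta$ is within total variation distance $N^{-2}$ of a member of $\mathcal P_0$.
- **(C2)** If $P,P'\in\mathcal P_0$ and $H(P,P')\le1/\Lambda$, then $P\ll P'$ and $\|dP/dP'-1\|_\infty\le\Lambda H(P,P')$.

The members of $\mathcal P_0$ need not belong to the model. Neither differentiability nor a nonsingular information matrix is required.

**Theorem 2.** *Assume (C1) and (C2). Let $J\ge1$, $K\ge2J$ and $0<\delta<1/2$, and put $Q=2^JBD\Lambda\delta^{-1}\log N$. For every $B$-bit protocol there is an $(n,q)$ pilot–sum procedure with*

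$$
n\le Q^CN^{1/(J+1)},\qquad q\le CJ^28^JBD/\delta^4,
$$

*which has the following property. For every $\theta$, there is an allocation under which the output laws of the protocol and the procedure are within total variation distance $\delta$. Consequently, for every loss with values in $[0,1]$ and every $\theta$,*

$$
\mathrm{Risk}_\theta(\text{procedure})\le\sup_{\text{allocations}}\mathrm{Risk}_\theta(\text{protocol})+\delta .
$$

The proof is in Appendix C. With two Workers, the power of $N$ in the pilot size is the square root that appears in Wang et al. (2020). The power decreases as the protocol is required to handle more Workers.

**Remark 1.** Our allocations use only $2J$ Workers. Messages from empty Workers can be generated with public coins, so only the bits of those $2J$ Workers count. Suppose $K\to\infty$, each Worker sends $N^{o(1)}$ bits, and $D,\Lambda=N^{o(1)}$. Letting $J\to\infty$ and $\delta\to0$ slowly gives $n,q=N^{o(1)}$. Any limit distribution, coverage or power that the protocol attains along all sequences of allocations is then attained by a pilot–sum procedure.

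**Remark 2.** Consider logistic or Poisson regression with covariates $W\in[-1,1]^d$ of known distribution. Suppose $\beta$ is $s_0$-sparse with bounded $\ell_1$ norm. Suppose also that $E(W^\top v)^2/\|v\|_2^2$ is bounded below over $2s_0$-sparse vectors. Take for $\mathcal P_0$ a fine parameter grid, conditioning a Poisson response, given $W$, to be at most a large multiple of $\log N$.

Log-likelihood ratios are then $O(\log N)\|\beta-\beta'\|_1$, and Hellinger distances are at least a constant times $\|\beta-\beta'\|_2$. Hence (C1) and (C2) hold with $D=O\{s_0\log(dN)\}$ and $\Lambda=O(\sqrt{s_0}\log N)$. In fixed dimension, the asymptotic sufficiency of a preliminary estimator and a score is classical (Le Cam, 1986). Theorem 2 also covers $d\gg N$, where sending the score is too expensive.

## 3. Application to Logistic Regression

Let $W$ be uniform on $\{-1,1\}^d$, and let $Y\in\{-1,1\}$ follow a logistic model with coefficient $\beta$. We test $H_0:\beta=0$ against the alternative that exactly one coefficient is nonzero and satisfies $\tanh(|\beta_j|/2)=\epsilon$. Let $B^*$ be the least number of bits for which both error probabilities can be made at most $1/4$ under every allocation. Put

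$$
B_0=1+\frac{\min(N,d)}{N\epsilon^2}.
$$

**Theorem 3.** *Assume $N\epsilon^2\ge CK^2\log(dN)$ for a sufficiently large $C$. For every integer $1\le J\le K/2$,*

$$
\frac{B_0}{C^JN^{1/J}\log^2N}\le B^*\le CK^4\log^2(dN)\,B_0 .
$$

*In particular, $B^*=B_0N^{o(1)}$ if $K\to\infty$, $K=N^{o(1)}$ and $\log d=N^{o(1)}$.*

The proof is in Appendix D. Under a random allocation one bit suffices, because a single Worker can perform the test. Under arbitrary allocations with $d\ge N$, the cost in this regime is $\epsilon^{-2}N^{o(1)}$. Up to the $N^{o(1)}$ factor, this is the size of a pilot that could perform the test by itself.

## 4. Concluding Remarks

Under (C1) and (C2), the search for methods that tolerate arbitrary allocation can be restricted to pilots and sums, at the cost stated in Theorem 2. Lower bounds for pilot–sum procedures transfer to all protocols at the same cost.

The theorem has three limitations. The procedure may use $q$ rounds, and we make no claim about its computing time. Condition (C1) does not cover a completely unknown design distribution. Finally, we have not shown that the dependence on $J$ is optimal.

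## Appendices

Throughout Appendices A–C, $K=2J$.

### Appendix A. A Multiscale Allocation

We first split a function into random additive shares, one for each Worker. Later the shares will perturb the Workers' densities.

**Construction.** Fix an integer $L\ge2$, a number $M\ge1$, and a distribution $\pi$ on a finite set of functions, called *directions*. Arrange the Workers in two chains $A_1,\dots,A_J$ and $A'_1,\dots,A'_J$. Put

$$
t_j=L^{j-J},\qquad m_j=\frac{M}{Lt_j^2},\qquad R=\frac M{t_1^2}=ML^{2J-2}.
$$

An *item* is a pair $(h,z)$ of a direction and a real value. When it enters at $A_1$, that Worker adds $zh$ to its share. When it enters at $A_j$ with $j\ge2$, a fair coin of level $j$ is tossed.

- On $0$, Worker $A_j$ adds $zh$.
- On $1$, Worker $A_j$ adds $(z-t_{j-1})h$, and the item $(h,t_{j-1})$ enters at $A_{j-1}$.

The second chain follows the same rule with independent coins.

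A *decoy* of level $j$ and value $z$ draws $h\sim\pi$, enters $(h,z)$ at $A_j$, and enters $(h,-z)$ at $A'_j$. For each $j$ and each $z\in t_{j-1}\{-L,\dots,L\}$, take an independent Poisson$(m_j)$ number of decoys. Add a Poisson$(R)$ number $r$ of *base decoys*, which have level $1$ and values uniform on $[-t_1,t_1]$. The decoys, with their coins, form a Poisson process.

The resulting shares $g^0=(g^0_k)$ sum to zero. Entering one more item $(h,1)$ at $A_J$ gives shares $g^h$ that sum to $h$.

Suppose the Workers generate data independently, each from a law that depends only on its share. Assume each Worker's laws are mutually absolutely continuous, with event probabilities continuously differentiable in the share. Run a $B$-bit protocol with its public coins fixed. Given the whole construction, let $I_i$ be the Fisher information in $\Pi$ about the value of base decoy $i$. Define, under $g^0$,

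$$
\mathcal I=R^{-1}E\sum_{i=1}^rI_i .
$$

**Lemma 1.** *Let $\mathcal T_h$ and $\mathcal T_0$ be the transcript laws under $g^h$ and $g^0$, averaged over the shares. Then*

$$
E_{h\sim\pi}H^2(\mathcal T_h,\mathcal T_0)\le C8^J(L^2B/M+\mathcal I).
$$

*Proof.* Draw an independent direction $h\sim\pi$. A *modification* alters $g^0$ by entering items with direction $h$, or by adding multiples of $h$ directly to shares. Write $0$ for the empty modification. For a $\sigma$-field $\mathcal G$ of the decoy process, define

$$
H_{\mathcal G}^2(\mathsf M,\mathsf M')=E\,H^2\{\mathrm{Law}_{\mathsf M}(\Pi\mid\mathcal G,h),\mathrm{Law}_{\mathsf M'}(\Pi\mid\mathcal G,h)\}.
$$

Then $H_{\mathcal G}$ is a pseudometric, and by convexity it increases with $\mathcal G$. We identify a class of decoys with the modification that adds one decoy drawn from the class, with direction $h$. We use two facts.

First, suppose $\mathcal G$ hides some kinds of decoy entirely. For each remaining decoy, it reveals the direction and a function $\chi$ of the other attributes. Let $\mathsf M_a$ be disjoint classes with Poisson rates $r_a$, each contained in a fibre $\bar{\mathsf M}_a$ of $\chi$. Then

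$$
\sum_a r_aH^2_{\mathcal G}(\mathsf M_a,\bar{\mathsf M}_a)\le B. \tag{A.1}
$$

Indeed, given $\mathcal G$, the class labels of the revealed decoys are independent. Their mutual informations with $\Pi$ therefore sum to at most $B\log2$. Write each as an average Kullback–Leibler divergence and bound the divergences below by $H^2$. Then (A.1) follows from the Mecke formula, which states that $E\sum_{x\in\Xi}F(x,\Xi)=\int EF(x,\Xi+\delta_x)\,\mu(dx)$ for a Poisson process $\Xi$ of intensity $\mu$ (Last and Penrose, 2017).

Second, suppose $P_{xy}(\tau)=\Phi_x(\tau)\Psi_y(\tau)$ is a probability vector for each $x,y\in\{0,1\}$. Then

$$
H^2(P_{11},P_{01})+H^2(P_{10},P_{00})
=4-2\sum_\tau\sqrt{\Phi_0\Phi_1}\,(\Psi_0+\Psi_1)\le2H^2(P_{11},P_{00}). \tag{A.2}
$$

Let $\mathcal F_j$ reveal the direction, level and value of every decoy, together with its coins of levels above $j$. Thus $\mathcal F_j\subset\mathcal F_{j-1}$. Let $p_j$ be the larger of the $H_{\mathcal F_j}$ distances from $0$ to a level-$j$ decoy of value $t_j$ or $-t_j$. We bound $p_j$ by induction.

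*The first level.* Move the value of an additional base decoy from $0$ to $\pm t_1$, and let $I(z)$ be the Fisher information at value $z$. The Hellinger speed is $\sqrt{I(z)}/2$. Cauchy–Schwarz and the Mecke formula give

$$
p_1^2\le\frac{t_1}4\int_{-t_1}^{t_1}EI(z)\,dz=\frac{t_1^2}2\,\mathcal I. \tag{A.3}
$$

*The induction step.* Fix $j\ge2$ and write $t=t_{j-1}$. Let $\mathsf D_z$ be the class of level-$j$ decoys of value $z$. Let $\mathsf D_z^{xy}$ be its subclass with level-$j$ coins $x$ and $y$ in the two chains. By (A.1),

$$
\sum_{z,x,y}H^2_{\mathcal F_j}(\mathsf D_z^{xy},\mathsf D_z)\le4B/m_j. \tag{A.4}
$$

Let $\mathsf E_z$ add $(z-t)h$ to the share of $A_j$ and $-zh$ to that of $A'_j$. Then $\mathsf D_z^{10}$ is $\mathsf E_z$ together with an item $(h,t)$ at $A_{j-1}$. Likewise, $\mathsf D_{z-t}^{01}$ is $\mathsf E_z$ together with an item $(h,t)$ at $A'_{j-1}$. We show that removing these items has little effect.

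Let $\mathcal G$ reveal the items entering at $A_{j-1}$, without their origins. Let it also reveal the direction, level and value of every decoy of level below $j-1$. Then $\mathcal G\subset\mathcal F_{j-1}$.

Let $\mathsf M$ be the fibre of decoys that produce an item of value $t$ at $A_{j-1}$. It contains every $\mathsf D_z^{10}$, and also the level-$(j-1)$ decoys of value $t$. Set $e_z=H_{\mathcal G}(\mathsf D_z^{10},\mathsf M)$. By (A.1) and the triangle inequality,

$$
\sum_ze_z^2\le4B/m_j,\qquad
H_{\mathcal G}(\mathsf D_z^{10},0)\le e_z+\sqrt{B/m_{j-1}}+p_{j-1}. \tag{A.5}
$$

Let $x$ indicate the presence of the item $(h,t)$ at $A_{j-1}$, and let $y$ indicate the presence of $\mathsf E_z$. Given $(\mathcal F_{j-1},h)$, the shares of $A_1,\dots,A_{j-1}$ are independent of the other shares. Their conditional law depends only on $(\mathcal G,h,x)$. By (2.1), the conditional transcript law is therefore $\Phi_x\Psi_y$, with $\Phi_x$ determined by $(\mathcal G,h)$.

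Given only $(\mathcal G,h)$, the law is $\Phi_xE(\Psi_y\mid\mathcal G,h)$, so (A.2) applies to it. Moreover,

$$
H^2_{\mathcal F_{j-1}}(\mathsf D_z^{10},\mathsf E_z)
=E\sum_\tau(\sqrt{\Phi_1}-\sqrt{\Phi_0})^2\Psi_1
=H^2_{\mathcal G}(\mathsf D_z^{10},\mathsf E_z).
$$

Combining this identity with (A.2) and (A.5) gives

$$
H_{\mathcal F_j}(\mathsf D_z^{10},\mathsf E_z)\le\sqrt2\,\big(e_z+\sqrt{B/m_{j-1}}+p_{j-1}\big).
$$

The same argument in the second chain bounds $H_{\mathcal F_j}(\mathsf D^{01}_{z-t},\mathsf E_z)$.

Join consecutive values by the path

$$
\mathsf D_z,\quad\mathsf D_z^{10},\quad\mathsf E_z,\quad\mathsf D_{z-t}^{01},\quad\mathsf D_{z-t}.
$$

Exactly $L$ such paths connect either of $\mathsf D_{\pm t_j}$ to $\mathsf D_0$, and $\mathsf D_0^{00}=0$. Sum the distances, applying Cauchy–Schwarz to (A.4) and (A.5). Since $m_{j-1}=L^2m_j$, this gives $p_j\le2\sqrt2Lp_{j-1}+C\sqrt{LB/m_j}$. Equivalently,

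$$
p_j/t_j\le2\sqrt2\,p_{j-1}/t_{j-1}+CL\sqrt{B/M}.
$$

With (A.3) and $t_J=1$, we obtain $p_J^2\le C8^J(L^2B/M+\mathcal I)$. Finally, the two chains are independent given $(\mathcal F_J,h)$. By (A.2), the single item $(h,1)$ at $A_J$ is within distance $\sqrt2p_J$ of $0$. ∎

Let $\mathsf s_k\in\mathbb R^r$ be the vector of scores of Worker $k$'s data along the directions of the base decoys. Conditionally on the construction,

$$
\sum_iI_i=E\|E(\mathsf s_{A_1}-\mathsf s_{A_1'}\mid\Pi)\|^2\le2\sum_{k\in\{A_1,A_1'\}}E\|E(\mathsf s_k\mid\Pi)\|^2. \tag{A.6}
$$

**From shares to densities.** Fix a reference law $P_0$. Suppose the directions satisfy $|h|\le b$, $\int h\,dP_0=0$ and $E_\pi h=0$.

For a Worker of level $j$, the variable $g_k^0(x)$ is a compound Poisson sum of centered jumps. The jumps are bounded by $2t_jb$ and have total rate at most $5M/t_j^2$. Its variance is thus at most $20Mb^2$. For $1\le\ell\le M$ and either $g=g^0$ or $g=g^h$, Bernstein's inequality gives

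$$
\Pr\{|Kg_k(x)|>\kappa\}\le2e^{-\ell},\qquad\kappa=9Kb\sqrt{M\ell}. \tag{A.7}
$$

Assume $\kappa\le1/16$. Choose an odd $C^1$ function $\psi$ with $0\le\psi'\le1$, $|\psi|\le2\kappa$, and $\psi(y)=y$ for $|y|\le\kappa$. Given a density $\bar p$ with $|\bar p-1|\le1/4$, define the densities

$$
\mu_k=\bar p+\psi(Kg_k)-\int\psi(Kg_k)\,dP_0,\qquad\tilde p=K^{-1}\sum_k\mu_k .
$$

They take values in $[1/2,3/2]$. Put

$$
\mathcal C=\{x:\max_k|Kg_k(x)|>\kappa\},\qquad
\Delta=P_0(\mathcal C)+\sum_k\|\psi(Kg_k)-Kg_k\|_1.
$$

By (A.7) and Cauchy–Schwarz, and with $h=\sum_kg_k$,

$$
E\Delta\le CKe^{-\ell/2},\qquad\|\tilde p-\bar p-h\|_1\le2\Delta,\qquad|\tilde p-\bar p-h|\le\Delta\ \text{ off }\mathcal C. \tag{A.8}
$$

The derivative of $\mu_k$ along a function $w$ is $\dot\mu=K\{\psi'(Kg_k)w-\int\psi'(Kg_k)w\,dP_0\}$. Hence

$$
\|\dot\mu\|_2\le K\|w\|_2,\qquad\|\dot\mu\|_\infty\le2K\|w\|_\infty. \tag{A.9}
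$$

We also use the following standard consequence of Rudelson's (1999) inequality. If $\xi_1,\dots,\xi_m$ are i.i.d. vectors in a Euclidean space with $\|\xi_i\|^2\le v$, then

$$
E\Big\|\sum_i\xi_i\otimes\xi_i\Big\|\le C\{m\|E\xi_1\otimes\xi_1\|+v\log(m+1)\}. \tag{A.10}
$$

### Appendix B. Proof of Theorem 1

Use Appendix A with directions $h_\theta$, $P_0=\bar P$, $\bar p=1$, $b=\epsilon$, and

$$
\ell=4\log(NK),\qquad M=\frac1{(144K\epsilon)^2\ell},\qquad L=\lceil2(N\epsilon^2)^{1/(2J)}\rceil .
$$

If $M<\ell$, the right side of (2.2) exceeds one for large $C$. So assume $M\ge\ell$.

The allocation draws $g^{h_\theta}$ under $P_\theta$ and $g^0$ under $\bar P$. It then sends each observation $x$ independently to Worker $k$ with probability $\mu_k(x)/\{K\tilde p(x)\}$. By (A.8), replacing the sampling density by $\tilde p$ changes the experiment by at most $NE\Delta\le C/N$ in total variation. This error is absorbed in (2.2).

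After the replacement, the local sample sizes $N_k$ are multinomial and independent of the shares. Treat them as public coins. Worker $k$ then has $N_k$ independent observations from $\mu_k$, so Lemma 1 applies. It remains to bound $\mathcal I$.

Condition on the construction, and let $G$ be the Gram matrix of the base directions in $L^2(P_0)$. For $k\in\{A_1,A_1'\}$, write $\mathsf s_k=\sum_{i\le N_k}\phi(X_i)$. By (A.9),

$$
E\phi=0,\qquad\|\phi\|^2\le CK^2r\epsilon^2,\qquad\|E\phi\phi^\top\|\le CK^2\|G\|.
$$

Generate $X_i$ by drawing two independent copies $X_i^+,X_i^-$ and selecting one with a fair sign $\sigma_i$. Let $\Omega$ have columns $\phi(X_i^+)-\phi(X_i^-)$. The unselected copies are independent of $\Pi$, so $E(\mathsf s_k\mid\Pi)=E(\Omega\sigma\mid\Pi)$.

Given the pairs, the signs are independent, so their mutual informations with $\Pi$ sum to at most $B$. By Pinsker's inequality, $\|E(\sigma\mid\Pi,X^\pm)\|^2$ has conditional mean at most $2B$. Jensen's inequality and (A.10) yield

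$$
E\|E(\mathsf s_k\mid\Pi)\|^2\le2B\,E\|\Omega\|^2\le CK^2B(N\|G\|+r\epsilon^2\log N).
$$

A second use of (A.10) gives $E\|G\|\le C\{R\lambda+\epsilon^2\log(R+1)\}$. Therefore, by (A.6),

$$
\mathcal I\le CK^2B\{N\lambda+\epsilon^2\log N+N\epsilon^2R^{-1}\log(R+1)\}.
$$

Our choices give $\log(R+1)\le CJ\log N$ and

$$
N\epsilon^2/R\le L^2/M\le CK^2\ell\,\epsilon^2(N\epsilon^2)^{1/J}.
$$

Apply Lemma 1, average over the public coins, and use $\mathrm{TV}\le H$. ∎

### Appendix C. Proof of Theorem 2

It suffices to obtain error $C\delta$ and then rescale $\delta$. We ask sums until no further sum is informative, and then hide the remaining dependence on $\theta$ by Lemma 1.

**Step 1. Reduction to a local Bayesian problem.** For a large absolute constant $c$, put

$$
L=\lceil2N^{1/(2J+2)}\rceil,\qquad\epsilon=Q^{-c}/L,\qquad n=\lceil2\Lambda^2\epsilon^{-2}\{D+\log(1/\delta)\}\rceil .
$$

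If $n>N/2$, take the whole sample as the pilot and simulate the protocol. Otherwise $N\ge2\epsilon^{-2}\ge1/\delta$. By (C1), it then suffices to treat the laws in $\mathcal P_0$, which we now index by $\theta$.

Define the error of a procedure at $\theta$ as the infimum, over allocations, of the total variation distance between the two output laws. This error is convex under mixing of procedures, because allocations can also be mixed. By the separating hyperplane theorem in $\mathbb R^{|\mathcal P_0|}$, it suffices to achieve average error $C\delta$ for each prior.

Let $P_0$ be the maximum likelihood estimate in $\mathcal P_0$ from the pilot. A candidate at Hellinger distance $H$ from the truth has at least the true likelihood with probability at most $(1-H^2/2)^n$. A union bound shows that $H(P_\theta,P_0)\le\epsilon/\Lambda$ with probability at least $1-\delta$.

Condition on the pilot and restrict the posterior to this ball, at average cost $\delta$. Our allocations give the pilot to the first Worker, where it becomes a fixed part of the protocol. From now on, $N$ denotes the number of remaining observations. Their sums are available by subtraction. By (C2), we have a prior on at most $e^D$ densities with

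$$
p_\theta=dP_\theta/dP_0=1+h_\theta,\qquad|h_\theta|\le\epsilon,\qquad\epsilon^{-2}\le N\le L^{2J+2}.
$$

With a small absolute constant $c_0$ and a large absolute constant $C_0$, define

$$
\gamma=\frac{\delta^2}{8^JK^2B},\qquad\eta=c_0\delta\gamma,\qquad q=\Big\lceil\frac D{\eta\delta}\Big\rceil,\qquad\rho^2=\frac q\delta,\qquad s=\frac{\sqrt\gamma}{3\rho},
$$

$$
\ell=C_0\{\rho^2+q\log(2q/s^2)+\log(NK)\},\qquad M=L^2\ell B/\gamma .
$$

These values of $n$ and $q$ satisfy the bounds in the theorem.

Call a quantity *moderate* if its size is at most $Q^{C}$, with $C$ independent of $c$. Call it *negligible* if its size is at most a moderate multiple of $\epsilon L=Q^{-c}$. Thus $q,\rho,1/s,\ell$ and $M/L^2$ are moderate, and $1/N$ is negligible. We use finitely many such bounds and choose $c$ last.

**Step 2. A local limit estimate.** Write $[f,f']=N\int ff'\,dP_0$, entrywise for vectors of functions. Call $u$ *admissible* if

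$$
\int u\,dP_0=0,\qquad[u,u]\le1,\qquad|u|\le\epsilon.
$$

For a vector $U$ of $q'\le q$ admissible functions, put $\Gamma=s^2I+[U,U]$. Let $\varphi_\Gamma$ be the $N(0,\Gamma)$ density.

**Lemma 2.** *Let $N/(2K)\le m\le N$, and let $\mu$ be a density with $\|\mu-1\|_\infty$ negligible. For independent $X_i\sim\mu$ and $Z\sim N(0,I)$, put*

$$
V=\sum_{i\le m}\{U(X_i)-E_\mu U\}+s\sqrt{m/N}\,Z.
$$

*For moderate $\|y\|$, the density of $V$ at $y$ equals $\varphi_{m\Gamma/N}(y)$ up to a negligible relative error.*

*Proof.* The eigenvalues of $\Gamma'=m\Gamma/N$ lie in $[s^2/(2K),q+1]$. The covariance of $V$ differs from $\Gamma'$ by at most $Cq\|\mu-1\|_\infty$, and $mE_\mu\|U\|^3\le C\epsilon q^{3/2}$. For complex $z$ of moderate norm, Taylor expansion therefore gives

$$
Ee^{z^\top V}=\exp(z^\top\Gamma'z/2+\text{negligible}).
$$

Put $a=\Gamma'^{-1}y$. Fourier inversion expresses the density as $(2\pi)^{-q'}\int Ee^{(a+i\xi)^\top(V-y)}d\xi$. For moderate $\|\xi\|$, the integrand is $e^{-a^\top y/2-\xi^\top\Gamma'\xi/2}$ up to a negligible relative error. For every $\xi$, the Gaussian summand bounds its modulus by $2e^{-a^\top y/2-s^2\|\xi\|^2/(4K)}$. Since $\int e^{-\xi^\top\Gamma'\xi/2}d\xi\ge\{2\pi/(q+1)\}^{q'/2}$, the tails beyond a suitable moderate radius have relative size at most $1/N$. ∎

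**Step 3. Choosing the sums.** For a query $u_l$, the Master records $T_l=\sum_iu_l(X_i)+sZ_l$, adding its own standard normal noise. Rounding the queries to the required grid changes the law of the answers by at most $q/(Ns)$, which is negligible. We ignore this rounding.

The queries are selected using an auxiliary Gaussian experiment. Its answers are

$$
T_l=[u_l,h_\theta]+\mathbb G(u_l)+sZ_l,
$$

where $\mathbb G$ is a centered Gaussian process with covariance $[\cdot,\cdot]$. Given the past answers, ask an admissible query whose answer has conditional mutual information with $\theta$ greater than $\eta$ in this experiment. Stop if there is none, or after $q$ queries. All selections here and below can be made measurably, after restricting to functions of the finitely many $h_\theta$.

By the chain rule, the expected number of queries in the Gaussian experiment is at most $D/\eta$. Thus the limit $q$ is reached with probability at most $\delta$.

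A complete history $T$ determines $U$ and $\Gamma$. In both experiments, its density is the one obtained by treating these queries as fixed. Write $f_\theta(T)$ for the real density. The Gaussian density is $\varphi_\Gamma(T-[U,h_\theta])$.

Call $\theta$ *typical* for $T$ if

$$
\|\Gamma^{-1/2}(T-[U,h_\theta])\|\le\rho. \tag{C.1}
$$

In the Gaussian experiment, at the true $\theta$, the squared norm is the sum of at most $q$ squared standardized innovations. So (C.1) fails with probability at most $\delta$. By Lemma 2, the real and Gaussian joint laws of $(\theta,T)$ are within total variation distance $2\delta$.

Call $T$ *good* if the limit $q$ was not reached and the Gaussian posterior gives typical parameters mass at least $1/2$. This has Gaussian probability at least $1-3\delta$. Fix a good $T$, and let $\pi'$ be that posterior conditioned on typical parameters.

**Step 4. The remaining covariance is small.** Define the inner product

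$$
\langle f,f'\rangle=[f,f']-[U,f]^\top\Gamma^{-1}[U,f'].
$$

Given $(\theta,T)$, the Gaussian answer to a new query $u$ has variance $\langle u,u\rangle+s^2$. Its mean is $\langle u,h_\theta\rangle$ plus a term independent of $\theta$. Mutual information is at least one quarter of the mean squared Hellinger distance between the laws at two independent posterior draws. The stopping rule therefore implies, for every admissible $u$,

$$
E_{\theta,\theta'\sim\pi'}\min\Big\{1,\frac{\langle u,h_\theta-h_{\theta'}\rangle^2}{\langle u,u\rangle+s^2}\Big\}\le C\eta. \tag{C.2}
$$

**Lemma 3.** *There is a probability vector $\nu\le\pi'/(1-\delta)$ under which the covariance operator of $h_\theta$, for $\langle\cdot,\cdot\rangle$, has norm at most $\gamma$.*

*Proof.* Let $\nu$ minimize this norm subject to the constraint. Call the minimum $\lambda_*$, and suppose $\lambda_*>\gamma$. Put $h'_\theta=h_\theta-E_\nu h_\theta$.

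A second moment dominates the covariance. Hence $\nu$ also minimizes the convex function $\nu'\mapsto\|E_{\nu'}h'_\theta\otimes h'_\theta\|$. By the minimax theorem there is a positive semidefinite operator $A$ of trace one, supported on the top eigenspace of the covariance, such that $\nu$ minimizes $E_{\nu'}F(\theta)$. Here $F(\theta)=\langle h'_\theta,Ah'_\theta\rangle$, and $E_\nu F=\lambda_*$.

Let $F^*$ be the maximum of $F$ on the support of $\nu$. The constraint is attained wherever $F<F^*$, so $\pi'(F\ge F^*)\ge\delta$. Write $F_2=\langle h_\theta-h_{\theta'},A(h_\theta-h_{\theta'})\rangle$.

- If $F^*\le8\lambda_*$, then under $\nu\otimes\nu$ the variable $F_2$ has mean $2\lambda_*$ and is at most $32\lambda_*$.
- If $F^*>8\lambda_*$, then $F_2\ge2\lambda_*$ whenever $F(\theta)\ge F^*$ and $F(\theta')\le2\lambda_*$. The last event has $\pi'$-probability at least $1/4$.

In both cases, $(\pi'\otimes\pi')(F_2\ge\lambda_*)\ge\delta/128$.

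Diagonalize $A=\sum_i\alpha_if_i\otimes f_i$, and set $u=\sum_i\sigma_i\sqrt{\alpha_i}f_i$ with independent fair signs. Every such $u$ is a unit top eigenvector, so $u=\lambda_*^{-1}E_\nu\langle u,h'_\theta\rangle h'_\theta$. Using $|h'_\theta|\le2\epsilon$ and (C.1), we obtain

$$
|u|\le2\epsilon/\sqrt\gamma,\qquad[u,u]=1+\|\Gamma^{-1/2}[U,u]\|^2\le1+4\rho^2/\gamma .
$$

Thus $su$ is admissible. By the Paley–Zygmund inequality, $\langle u,h_\theta-h_{\theta'}\rangle^2\ge F_2/2$ with probability at least $1/12$ over the signs. Averaging (C.2) for $su$ gives $\delta\gamma\le C\eta$. This is a contradiction when $c_0$ is small. ∎

With this $\nu$, define

$$
\bar h=E_\nu h_\theta,\qquad a_\theta=\Gamma^{-1}[U,h'_\theta],\qquad w_\theta=h'_\theta-a_\theta^\top U,\qquad y=T-[U,\bar h].
$$

By (C.1), $\|\Gamma^{1/2}a_\theta\|\le2\rho$ and $\|\Gamma^{-1/2}y\|\le\rho$. The functions $w_\theta$ have mean zero under both $\nu$ and $P_0$. They are bounded by $b=2\epsilon(1+\rho\sqrt q/s)$. Direct calculation gives

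$$
[U,w_\theta]=s^2a_\theta,\qquad[w_\theta,w_{\theta'}]+s^{-2}[U,w_\theta]^\top[U,w_{\theta'}]=\langle h'_\theta,h'_{\theta'}\rangle. \tag{C.3}
$$

**Step 5. An ideal experiment.** Use Appendix A with directions $w_\theta$ drawn from $\nu$ and with $\bar p=1+\bar h$. The number $\kappa$ in (A.7) is negligible.

As public coins, draw $N$ independent uniform Worker labels, with counts $N_k$. Also draw independent vectors $y_k\sim N(0,N_k\Gamma/N)$, conditioned on $\sum_ky_k=y$. With probability at least $1-2\delta$, all $|N_k-N/K|\le\sqrt{N/\delta}$ and all $\|y_k\|$ are moderate. Call such coins *regular*. They satisfy $N_k\ge N/(2K)$. For other coins, define the experiment arbitrarily.

Put $s_k=s\sqrt{N_k/N}$. Worker $k$ draws $N_k$ observations from $\mu_k$ and a standard normal vector $Z_k$, conditioned on

$$
V_k=\sum_{x\in S_k}\{U(x)-E_{\mu_k}U\}+s_kZ_k=y_k .
$$

Given the coins, the Workers are independent and each law depends only on that Worker's share.

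*Claim: for typical $\theta$, under the shares $g^{w_\theta}$, the pooled sample is within total variation distance $C\delta$ of the real sample conditioned on $(\theta,T)$.*

By (A.8), at cost $\delta$ we may fix shares with $\Delta\le e^{-\ell/4}$. Let $\mathbb Q$ be the law of the labelled sample without conditioning on the $V_k$. Its pooled observations are i.i.d. from $\tilde p$. Write $U(S)=\sum_iU(X_i)$, $a=a_\theta$ and $v=a^\top U$. Then $\bar p+w_\theta=p_\theta-v$.

For regular coins, Lemma 2 cancels the density of each $V_k$ against the Gaussian density of $y_k$. Integrating over the $y_k$ convolves the noise densities. Thus, on regular coins, the ideal law has density with respect to $\mathbb Q$ at most

$$
e^\delta\,\frac{\varphi_{s^2I}\{y-U(S)+\sum_kN_kE_{\mu_k}U\}}{\varphi_\Gamma(y)}
=e^\delta\,\frac{\varphi_{s^2I}\{T-U(S)+s^2a+\mathbf e\}}{\varphi_\Gamma(y)}. \tag{C.4}
$$

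The vector $\mathbf e$ is negligible. This follows from (A.8), (C.3), the bounds on $N_k$, and $\|E_{\mu_k}U\|\le\|\mu_k-1\|_\infty\sqrt{q/N}$.

The density (C.4) is at most $2(2q/s^2)^{q/2}e^{\rho^2/2}$. For large $C_0$, any event of $\mathbb Q$-probability at most $CNe^{-\ell/4}$ can therefore be discarded at cost $C\delta$. By (A.8), we may compute such probabilities under $p_\theta-v$. We may also assume that no observation lies in $\mathcal C$ and, by Bernstein's inequality, that $\|T-U(S)\|$ is moderate.

Write $\log(1-v/p_\theta)=-v+\varrho$. Here $\|v\|_\infty$ is negligible, $[v,v]\le4\rho^2$, and $|\varrho|\le C(\epsilon+\|v\|_\infty)|v|$. Taylor expansion gives

$$
N\int\varrho\,(p_\theta-v)\,dP_0=[v,h_\theta]-[v,v]/2+\text{negligible}.
$$

Both $\|\varrho\|_\infty$ and $[\varrho,\varrho]$ are negligible. Another use of Bernstein's inequality lets us assume that

$$
\log\prod_i\frac{\tilde p(X_i)}{p_\theta(X_i)}\le-a^\top U(S)+[v,h_\theta]-[v,v]/2+C\delta. \tag{C.5}
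$$

The numerator in (C.4) equals $\varphi_{s^2I}\{T-U(S)\}$ times

$$
\exp\{-a^\top T+a^\top U(S)-s^2\|a\|^2/2+\text{negligible}\}.
$$

Since $y=T-[U,h_\theta]+\Gamma a$, the denominator equals $\varphi_\Gamma(T-[U,h_\theta])$ times

$$
\exp\{-a^\top T+[v,h_\theta]-[v,v]/2-s^2\|a\|^2/2\}.
$$

These exponents cancel with (C.5). By Lemma 2, outside an event of probability $C\delta$, the pooled ideal density is at most

$$
e^{C\delta}\prod_ip_\theta(X_i)\;\varphi_{s^2I}\{T-U(S)\}\big/f_\theta(T).
$$

Apart from the factor $e^{C\delta}$, this is the real conditional density. The claim follows.

**Step 6. The ideal transcript is almost independent of $\theta$.** Fix regular coins, the protocol's public coins, and the construction of $g^0$. Let the base directions be $w_{\theta_1},\dots,w_{\theta_r}$, and put $G_{ij}=\langle h'_{\theta_i},h'_{\theta_j}\rangle$. Fix $k\in\{A_1,A_1'\}$.

For a unit vector $\alpha\in\mathbb R^r$, let $\dot\mu$ be the derivative of $\mu_k$ along $w=\sum_i\alpha_iw_{\theta_i}$. Define

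$$
\phi=\dot\mu/\mu_k,\qquad\zeta=\frac{N_k}{s_k}\int U\dot\mu\,dP_0,\qquad\mathsf S=\sum_{x\in S_k}\phi(x)-\zeta^\top Z_k .
$$

Differentiating the conditional density of $S_k$ shows that $\alpha^\top\mathsf s_k=\mathsf S-E(\mathsf S\mid V_k=y_k)$.

Before conditioning, $\mathsf S$ has mean zero. By (A.9), its variance is at most $CK^2\{[w,w]+s^{-2}\|[U,\psi'(Kg_k)w]\|^2\}$. Since $\psi'(Kg_k)=1$ off $\mathcal C$, Cauchy–Schwarz and (C.3) bound this by

$$
\sigma^2=CK^2\{1+qNs^{-2}P_0(\mathcal C)\}\|G\|.
$$

Also $|\phi|\le4Kb\sqrt r$. Put $\omega=\min\{\sqrt B/\sigma,\sqrt{M/r}\}$. Then $|\omega\phi|\le\kappa$ and $Ee^{\omega\mathsf S}\le e^B$.

Tilting by $e^{\omega\mathsf S}$ replaces $\mu_k$ by a density $\mu^\omega\propto\mu_ke^{\omega\phi}$ and shifts $Z_k$ by $-\omega\zeta$. The mean of $V_k$ becomes

$$
N_k\int U(\mu^\omega-\mu_k-\omega\dot\mu)\,dP_0 .
$$

Its norm is at most $C\epsilon\sqrt q\,\omega^2N_kE_{\mu_k}\phi^2\le C\epsilon\sqrt qB$, which is negligible. Apply Lemma 2 to both $\mu_k$ and $\mu^\omega$. The tilt changes the density of $V_k$ at $y_k$ by a factor of at most two, so

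$$
E(e^{\omega\mathsf S}\mid V_k=y_k)\le2e^B
$$

for every unit $\alpha$. Using both $\alpha$ and $-\alpha$ gives $\omega|E(\mathsf S\mid V_k=y_k)|\le B+1$. For each transcript $\tau$, Jensen's inequality now yields

$$
\|E(\mathsf s_k\mid\Pi=\tau)\|\le\omega^{-1}\{2B+2-\log\Pr(\Pi=\tau)\}.
$$

There are at most $2^B$ transcripts, so the bracket has second moment at most $CB^2$. By (A.6),

$$
\sum_iI_i\le CB\sigma^2+CB^2r/M.
$$

Lemma 3 and (A.10) give $E\|G\|\le C\{R\gamma+N\epsilon^2\log(R+1)\}$. Here $N\epsilon^2/R\le(\epsilon L)^2$, and $\log(R+1)$ is moderate. Since $\|G\|\le Nr$, (A.7) and Cauchy–Schwarz give $E\{P_0(\mathcal C)\|G\|\}\le CKNRe^{-\ell/2}$. Hence

$$
\mathcal I\le CK^2B\gamma+CB^2/M+\text{negligible}.
$$

The bound in Lemma 1 is therefore at most $C\delta^2$. Averaged over $\theta\sim\nu$, the ideal output laws under $g^{w_\theta}$ and $g^0$ are within total variation distance $C\delta$.

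**Step 7. The procedure and the allocations.** The procedure draws the pilot and obtains $T$ as in Step 3. If $T$ is good, it simulates the protocol in the ideal experiment with shares $g^0$. This requires no further data and no knowledge of $\theta$.

The allocation for $\theta$ draws a pilot and computes $T$ from the sample in the same way. It assigns the remaining observations according to the conditional law of the labels given the pooled sample, in the ideal experiment with shares $g^{w_\theta}$. Both rules are arbitrary in the excluded cases.

For good $T$ and typical $\theta$, Step 5 shows that the allocated data are within $C\delta$ of the ideal experiment. Step 6 then bounds the conditional error by $C\delta$ on average over $\nu$. Replacing $\nu$ by $\pi'$ costs at most $\delta$. By Step 3, restoring atypical parameters and bad histories, and passing to the real law of $(\theta,T)$, costs another $C\delta$. The average error is thus $C\delta$, and Step 1 completes the proof. ∎

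### Appendix D. Proof of Theorem 3

**Lower bound.** Relative to the null law, the $2d$ alternatives have densities $1\pm\epsilon YW_j$. Under the uniform prior, $\bar P$ is the null law and $\lambda=\epsilon^2/d$. A valid test makes every total variation distance in (2.2) at least $1/2$. Theorem 1 and $B^*\ge1$ give the lower bound.

**Upper bound.** Let $v_k=N^{-1}\sum_{i\in S_k}Y_iW_i$ and $v=\sum_kv_k$. The variables $Y_iW_{ij}$ are independent signs. They have mean zero except in the active coordinate. We give two tests.

For the first, divide the coordinates into groups of size at most $m=\lfloor N\epsilon^2/\{32\log(dN)\}\rfloor$. The Workers send their group sums. By Hoeffding's inequality, with probability at least $3/4$ every group sum of $v$ is within $\epsilon/2$ of its mean. Rejecting when one exceeds $\epsilon/2$ in absolute value gives a valid test with $CK\lceil d/m\rceil\log(dN)$ bits.

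For the second, put $r=\lceil17K^2/\epsilon^2\rceil$. Each Worker lists the coordinates with $|v_{kj}|\ge\epsilon/(2K)$, stopping after $r$ entries. All Workers then send their values on the listed coordinates. The Master rejects if some listed coordinate has $|v_j|\ge\epsilon/2$.

We check that no list is truncated. Let $a\in\{-1,0,1\}^d$ be supported on $r$ inactive coordinates. The bounded differences inequality gives

$$
\Pr\Big(N^{-1}\sum_{i=1}^N|a^\top Y_iW_i|>2\sqrt r\Big)\le e^{-N/2}.
$$

There are at most $(2d)^r\le e^{N/4}$ such vectors. With probability at least $1-e^{-N/4}$, we thus have $a^\top v_k\le2\sqrt r<r\epsilon/(2K)$ for all of them, under every allocation. Each Worker then has fewer than $r$ qualifying inactive coordinates.

On this event, every coordinate with $|v_j|\ge\epsilon/2$ is listed by some Worker. Hoeffding's inequality shows that the test is valid. It uses at most $CK^4\epsilon^{-2}\log(dN)$ bits. Choosing the cheaper of the two tests proves the upper bound. Letting $J\to\infty$ slowly gives the last assertion. ∎

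## References

Barnes, L. P., Han, Y., and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, 21.

Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68, 702–732.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L., and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.

Chakravorty, A., Cleveland, W. S., and Wolfe, P. J. (2021). Distributed estimation through parallel approximants. arXiv:2112.15572.

Dagan, Y., and Shamir, O. (2018). Detecting correlations with little memory and communication. *COLT*.

Hosseini, K., Lovett, S., and Yaroslavtsev, G. (2019). Optimality of linear sketching under modular updates. *CCC*.

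Jordan, M. I., Lee, J. D., and Yang, Y. (2019). Communication-efficient distributed statistical inference. *Journal of the American Statistical Association*, 114, 668–681.

Kane, D. M., Livni, R., Moran, S., and Yehudayoff, A. (2019). On communication complexity of classification problems. *COLT*.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45, 983–1006.

Last, G., and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Li, Y., Nguyen, H. L., and Woodruff, D. P. (2014). Turnstile streaming algorithms might as well be linear sketches. *STOC*.

Montagnani, L., Coolen, A. C. C., and Jonker, M. A. (2026). An accurate and single-communication federated inference algorithm. arXiv:2608.27063.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19, 385–403.

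Raghavendra, P., and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Rudelson, M. (1999). Random vectors in the isotropic position. *Journal of Functional Analysis*, 164, 60–72.

Steinhardt, J., Valiant, G., and Wager, S. (2016). Memory, communication, and statistical queries. *COLT*.

Wang, F., Huang, D., Zhu, Y., and Wang, H. (2020). Efficient estimation for generalized linear models on a distributed system with nonrandomly distributed data. arXiv:2004.02414.

Zhang, J. (2026). Enhancing federated learning methods with third-order optimization. arXiv:2611.39291.

Zhang, Y., Duchi, J. C., Jordan, M. I., and Wainwright, M. J. (2013). Information-theoretic lower bounds for distributed statistical estimation with communication constraints. *NeurIPS*.

Zhu, B., Jiao, J., and Steinhardt, J. (2022). Robust estimation via generalized quasi-gradients. *Information and Inference*, 11, 581–636.
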